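# Safety of Non-Blocking Reverting Networks Is Decidable Exactly on Topologies Without a Reliable FIFO Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reverting middlebox may lose its state and restart at any moment. Reverts are known to simplify verification when packet order is ignored, while safety over reliable FIFO channels is undecidable in general. We determine what reverts achieve when order is kept. Throughout, middleboxes are finite-state and non-blocking, and each channel is reliable FIFO, lossy FIFO or unordered.

When all middleboxes revert, safety is decidable on a topology if and only if the topology has no directed cycle of reliable FIFO channels. In the absence of such a cycle, an abstraction that keeps one regular language per channel and forgets all correlations is exact. The problem is then EXPSPACE-complete, and it is polynomial on each fixed topology for explicitly given middleboxes.

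We also treat topologies in which some middleboxes are persistent. Without a reliable FIFO cycle, safety of a designated monitor is equivalent to safety on an explicit subgraph in which nothing reverts. In particular, when all channels are reliable FIFO, safety is decidable exactly when the topology is acyclic and no two distinct paths with the same endpoints both visit a persistent middlebox.

## 1 Introduction

Firewalls, caches and load balancers forward a packet according to the traffic they have already seen. A network of such *middleboxes* is a system of communicating finite-state machines, so its safety is undecidable [3, 4]. Four middleboxes in a diamond are enough:

$$s\to a\to t,\qquad s\to b\to t .$$

Here $s$ splits traffic between two pipelines and $t$ merges it again. If the channels are reliable and ordered, then $s$ can emit two related streams and $t$ can compare them, which encodes Post's correspondence problem. This shape arises whenever a service chain is replicated.

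***Safety of Reverting Networks.*** Alpernas et al. [2] proposed to let every middlebox *revert* to its initial state at any time, as it would after a failure. They found that this makes verification easier, provided that packet order is also ignored. A packet that can appear on a channel once can then be made to appear again whenever it is needed, so each channel can be summarized by a set of packets. For ordered channels they showed that safety remains undecidable, and took this as the reason to abstract order away.

Order does matter in the presence of reverts. Suppose that a middlebox always emits a header and a payload together, and that its successor raises an alarm on two consecutive headers. The network is safe however the two middleboxes fail, yet every analysis that ignores order reports a violation.

This paper asks when reverts make verification easier under the actual channel semantics. The undecidability proof in [2] uses a channel from a middlebox to itself. We show that directed cycles of reliable ordered channels are the only obstacle. The diamond becomes decidable, as does every feed-forward topology, and every topology in which each cycle has one channel that may lose or reorder packets.

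***Approach.*** Reverts preserve order within a channel but destroy the correlation between channels. In the diamond, $t$ may consume part of one stream and then revert, after which it sees the two streams out of alignment. We prove that the loss of correlation is total. A schedule can hold a chosen word on one channel while it restarts and reuses the whole upstream network to produce an unrelated word on another. The network therefore behaves like its unfolding into a tree, with one independent copy of a middlebox for each path of reliable channels.

The main contributions are as follows. All of them concern finite-state, *non-blocking* middleboxes, which can consume any arriving packet, if only to drop it.

- **The decidability frontier.** If all middleboxes revert, safety is decidable on a topology exactly when it has no directed cycle of reliable FIFO channels (Thm. 5).
- **An exact abstraction that keeps order.** On these topologies, a Cartesian abstraction with one regular language per channel reports no false alarms (Thm. 3).
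- **Matching complexity bounds.** On each of these topologies the cost is governed by the number of reliable paths that end at one middlebox (Prop. 1 and Thm. 4). Over all of them, safety is EXPSPACE-complete.
- **Elimination of reverts.** Suppose that there is no reliable FIFO cycle and that some middlebox upstream of a designated monitor, or the monitor itself, never reverts. We identify a subgraph, the *core*, whose revert-free safety problem is equivalent to the original one (Thm. 6). For reliable FIFO channels this gives a path criterion that covers every choice of reverting middleboxes (Thm. 7).

Proofs not given in the text appear in App. A.

## 2 Modeling Middleboxes

Fix a finite set $P$ of packets. A *middlebox*, or *box*, has ingress and egress channels, a finite set of states, an initial state, and an error state $\mathit{err}$ with no outgoing transitions. Entering $\mathit{err}$ is called *aborting*.

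A transition either consumes one packet from one ingress channel or is *spontaneous*. In both cases it writes a word of $P^*$ on each egress channel. Boxes may be nondeterministic.

***Hosts.*** A host may send any of its packets at any time, so we may assume that it sends each one just before the packet is consumed. We therefore represent the arrival of host packets by spontaneous transitions, and we omit output to hosts. Isolation is expressed, as in [2], by a box that aborts on a forbidden packet.

***Non-Blocking Boxes.*** We require that in every state other than $\mathit{err}$, for every ingress channel $e$ and packet $p$, some transition consumes $p$ from $e$. This describes a box that serves its ports in any order and drops the packets that match none of its rules, as in the modeling language of [3]. Our completeness proof depends on this assumption. In constructions, a box that *dies* enters a state in which it drops everything and writes nothing.

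***Reverts.*** A box is either *persistent* or *reverting*. A reverting box has an additional spontaneous transition, without output, from every state other than $\mathit{err}$ to its initial state. Boxes revert independently and arbitrarily often, and a revert leaves the channels untouched. For a stateless router the two kinds coincide.

A *local run* $\rho$ of a box is a path of transitions, possibly including reverts, that starts in the initial state. We write $\mathit{in}_e(\rho)$ and $\mathit{out}_e(\rho)$ for the words that it consumes from and writes on channel $e$. An *epoch* is a maximal nonempty stretch of a local run without reverts.

## 3 Network Semantics

***Network Topology.*** A *topology* $A=(M,E)$ is a finite directed multigraph. Each vertex is declared persistent or reverting. Each edge is a channel, declared *FIFO*, *lossy* or *unordered*.

From now on FIFO means reliable FIFO, and channels of the other two kinds are called *weak*. Paths and cycles are directed, and a *FIFO path* or *FIFO cycle* uses only FIFO channels. A link that carries traffic reliably and in order in both directions is a FIFO cycle.

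A *network* on $A$ consists of a packet set and a box of the declared kind at each vertex. Its size $n$ is measured with all states and transitions listed explicitly.

***Network Transitions.*** A configuration gives each box a state and each channel a word. Initially the boxes are in their initial states and the channels are empty. In a step, one box takes a transition and appends its output to its egress channels. If the transition consumes $p$ from $e$, the step first removes:

- the first packet of $e$, which must be $p$, if $e$ is FIFO;
- an occurrence of $p$ and everything ahead of it, if $e$ is lossy;
- an occurrence of $p$, if $e$ is unordered.

Allowing losses and permutations at arbitrary times would give the same reachable box states.

**Definition 1 (Safety).** A network is *unsafe* if some box aborts in some run from the initial configuration. *Safety on $A$* is the problem of deciding whether a given network on $A$ is safe.

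The four semantics of [2] are the cases in which all boxes have the same kind and the channels are all FIFO or all unordered. The following fact extends the undecidability result of [2] to every topology with a FIFO cycle.

**Theorem 1.** *If $A$ has a FIFO cycle, then safety on $A$ is undecidable, whichever boxes revert.*

## 4 Abstract Interpretation for Ordered Reverting Networks

### 4.1 Abstract Interpretation with Channel Languages

***Abstract Domain.*** An abstract element $L$ assigns a language $L(e)\subseteq P^*$ to every channel. If $e$ is FIFO, then $L(e)$ is nonempty and prefix-closed. If $e$ is weak, then $L(e)=S^*$ for some $S\subseteq P$. These elements form a complete lattice under pointwise inclusion. The domain is Cartesian [7], in that it records no relation between two channels.

***Abstract Transformer.*** A local run $\rho$ is *$L$-admissible* if $\mathit{in}_e(\rho)\in L(e)$ for every ingress channel $e$. For a channel $e$, let $\mathcal T^\sharp(L)(e)$ be the least language of the permitted form that contains $\mathit{out}_e(\rho)$ for every $L$-admissible local run $\rho$ of the sender of $e$.

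The map $\mathcal T^\sharp$ is monotone. Let $\mu$ be its least fixpoint. The analysis *reports an error* if some $\mu$-admissible local run ends in $\mathit{err}$.

***Scenarios.*** When $A$ has no FIFO cycle, $\mu$ can be described by finite trees.

**Definition 2.** A *scenario* at a box $m$ consists of a local run $\rho$ of $m$, called its *root*, and a scenario $\tau_e$ at the sender of each FIFO ingress channel $e$ of $m$. The root $\rho_e$ of $\tau_e$ must have $\mathit{in}_e(\rho)$ as a prefix of $\mathit{out}_e(\rho_e)$.

A scenario at $m$ contains one local run for each FIFO path that ends at $m$. A box may thus appear many times, with unrelated runs. Let $\pi_m$ be the number of these paths, including the empty one, and put
$$\pi(A)=\max_m \pi_m\le 2^{|E|}.$$

A *supply* $S$ assigns a set of packets to each weak channel. A scenario is *over* $S$ if its runs consume from each weak channel $e$ only packets in $S(e)$. Let $S_0$ be the empty supply. Let $S_{i+1}(e)$ consist of the packets written on $e$ by roots of scenarios over $S_i$. The sequence increases, and we denote its union by $S_\infty$.

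**Lemma 1.** *Suppose that $A$ has no FIFO cycle. Then $\mu(e)=S_\infty(e)^*$ for every weak channel $e$, and the $\mu$-admissible local runs are exactly the roots of scenarios over $S_\infty$.*

***Complexity of the Analysis.***

**Proposition 1.** *Suppose that $A$ has no FIFO cycle, and let $\pi=\pi(A)$.*

1. *Finite automata for all the languages $\mu(e)$, and the verdict of the analysis, can be computed in time $n^{O(\pi)}$.*
2. *The verdict can be computed in space polynomial in $n$ and $\pi$.*
3. *If all channels are FIFO, whether an error is reported can be decided in nondeterministic space $O(\pi\log n)$.*

### 4.2 Soundness and Completeness

**Theorem 2 (Soundness).** *In every run of a network from its initial configuration, the steps of each box form a $\mu$-admissible local run. Hence the analysis reports an error for every unsafe network.*

*Proof.* We use induction on the length of the run. Suppose that the last step consumes from $e$. Let $\rho'$ be the local run of the sender of $e$ before this step. It is admissible, so $\mathit{out}_e(\rho')\in\mu(e)$.

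If $e$ is FIFO, the word consumed from $e$ so far is a prefix of $\mathit{out}_e(\rho')$. If $e$ is weak, it uses only letters of that word. In both cases it belongs to $\mu(e)$. ∎

The converse rests on the next lemma. Subwords are not required to be contiguous.

**Lemma 2 (Replay).** *Suppose that $A$ has no FIFO cycle. Let $U$ be a set of reverting boxes that contains every predecessor of each of its members. From any configuration without an error, each of the following can be achieved by moving only boxes of $U$, unless one of them aborts on the way.*

- *(a) Given a word $w_e\in\mu(e)$ for each weak channel $e$ with sender in $U$, reach a configuration in which every such $e$ contains $w_e$ as a subword.*
- *(b) Given a $\mu$-admissible local run $\rho$ of a box in $U$, have that box execute $\rho$ in consecutive steps.*

**Theorem 3 (Completeness).** *If all boxes revert and $A$ has no FIFO cycle, then the analysis reports an error only for unsafe networks.*

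*Proof.* Apply Lemma 2(b) to the initial configuration, with $U=M$ and an admissible local run that ends in $\mathit{err}$. ∎

### 4.3 Lower Bound

Prop. 1 spends $O(\log n)$ bits on every FIFO path. Every topology can make use of that much memory.

Consider a nondeterministic Turing machine with a read-only input and one work tape. We assume that it starts on the leftmost work cell and accepts by leaving the work tape to the left in an accepting state.

**Theorem 4.** *Fix such a machine. Let $A$ be any topology in which all boxes revert and there is no FIFO cycle. Given $A$, an input $x$ and $k\ge1$, one can construct in time polynomial in $|A|$, $|x|$ and $2^k$ a network on $A$ that is unsafe if and only if the machine accepts $x$ within $k\cdot\pi(A)$ work cells.*

**Theorem 5.** *Consider topologies in which all boxes revert.*

1. *Safety on $A$ is decidable if and only if $A$ has no FIFO cycle. In that case it is decidable in polynomial time for fixed $A$.*
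2. *When a topology without FIFO cycles is part of the input, safety is EXPSPACE-complete. Hardness holds with FIFO channels alone.*

*Proof.* Item 1 and the upper bound follow from Thms. 1–3 and Prop. 1. A chain of $d$ FIFO diamonds has $3d+1$ boxes and $\pi\ge2^d$. Thm. 4, with $k=1$ and $d$ polynomial in $|x|$, therefore reduces every EXPSPACE language to unsafety. EXPSPACE is closed under complement. ∎

Item 2 also holds for non-blocking boxes written in the language AMDL of [2], with a fixed number of packet fields and relations of bounded arity. Expanding such programs makes $n$ exponential, so Prop. 1(2) still gives exponential space. Conversely, an explicit box is an AMDL program with one nullary relation per state.

## 5 Networks with Persistent Middleboxes

A persistent box has two ways to neutralize the reverts of other boxes.

- It can issue a start token once. Any box downstream can then be programmed to work only after receiving the token, and hence in only one epoch.
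- It sees each of its FIFO channels from the beginning. It can therefore accept only the first epoch of the sender, which in turn can do the same for its own senders.

We show that these two mechanisms, and their combination inside a strongly connected component, account for everything that persistence adds.

***Rooted Topologies.*** A *rooted topology* $(A,r)$ has a box $r$, the *monitor*, that is reachable from every box. In networks on $(A,r)$, only $r$ may abort.

This loses no generality. Let $A_r$ consist of the boxes of $A$ that can reach $r$. A network on $A$ is unsafe exactly when, for some $r$, its restriction to $A_r$ is unsafe once the other boxes are made to die instead of aborting. Conversely, a network on $(A_r,r)$ extends to $A$ by boxes that drop everything. So safety on $A$ is decidable if and only if it is decidable on every $(A_r,r)$.

**Definition 3 (Core).** Let $(A,r)$ be a rooted topology with at least one persistent box. Allowing empty paths, define:

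- $D$, the boxes reachable from a persistent box;
- $W$, the boxes that have a FIFO path to a persistent box;
- $K$, the union of $D$ and all strongly connected components of $A$ that meet $W$.

A channel from $m\in K$ to $m'\in K$ is *kept* if at least one of the following holds:

1. $m\in D$;
2. the channel is FIFO and $m'\in W$;
3. $m$ and $m'$ lie in the same strongly connected component.

All other channels of $A$ are *discarded*. The *core* of $(A,r)$ consists of the boxes of $K$, all declared persistent, and the kept channels with their original kinds.

We have $r\in D$, and every box of $K$ reaches $r$ along kept channels. The core is therefore rooted at $r$.

**Theorem 6 (Elimination of Reverts).** *Fix a rooted topology $(A,r)$ with at least one persistent box and no FIFO cycle. Safety on $(A,r)$ and safety on its core reduce to each other in polynomial time.*

The theorem allows any mixture of the three kinds of channel. For FIFO channels alone it gives an explicit criterion.

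**Theorem 7.** *Suppose that all channels of $A$ are FIFO. Safety on $A$ is decidable if and only if $A$ is acyclic and, for all boxes $s$ and $t$, at most one path from $s$ to $t$ visits a persistent box. Endpoints count as visited.*

In the diamond of Sec. 1, safety remains decidable if only $a$ is persistent. It is undecidable if $s$ is persistent, if $t$ is, or if both $a$ and $b$ are.

## 6 Concluding Remarks and Related Work

For non-blocking middleboxes, reverts restore decidability without any abstraction of order, as long as no reliable cycle can store information across failures. We close by placing this result among its predecessors.

***Stateful Network Verification.*** Without reverts, safety is undecidable for FIFO channels and EXPSPACE-complete for unordered ones [3]. The reverting semantics and the use of a network-level Cartesian abstraction come from [2]. When all channels are unordered, Lemma 2 amounts to the sticky packet and sticky state properties of that paper. Its further abstraction of the tables inside a middlebox plays no role here.

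***Crashing Protocols.*** Fekete, Lynch, Mansour and Spinelli [9] used repeated crashes and replays to prove that reliable data links need persistent memory. Jayaram and Varghese [11] characterized the global states to which crashes can drive a protocol, for lossy links and for two models of reliable links. The induction that fills lossy channels in Lemma 2(a) is their pumping idea. When all channels are lossy, Thm. 3 is in essence their theorem.

The additions here are the replay of a tree unfolding through reliable channels, the resulting decidability and complexity classification, and the treatment of persistent boxes. Copycat arguments for parameterized systems [8] rely on a similar ability to repeat a behavior.

***Decidable Topologies.*** Without crashes, reachability of global states over FIFO channels is decidable exactly on topologies with no *undirected* cycle [12]. Over lossy channels it is decidable [1] but not primitive recursive [13]. Chambart and Schnoebelen [5] classified mixtures of FIFO and lossy channels. Clemente, Herbreteau and Sutre [6] classified mixtures of FIFO and unordered channels.

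Thm. 5 shows that under reverts a single condition covers all three kinds, and that the decidable cases are elementary. Thm. 6 reduces partly persistent topologies to the crash-free setting of these works.

## References

1. P. A. Abdulla and B. Jonsson. Verifying programs with unreliable channels. *Information and Computation* 127(2), 1996.
2. K. Alpernas, R. Manevich, A. Panda, M. Sagiv, S. Shenker, S. Shoham and Y. Velner. Abstract interpretation of stateful networks. *SAS*, 2018. arXiv:1708.05904.
3. K. Alpernas, A. Panda, A. Rabinovich, M. Sagiv, S. Shenker, S. Shoham and Y. Velner. Some complexity results for stateful network verification. *Formal Methods in System Design* 54, 2019. arXiv:2106.01030.
4. D. Brand and P. Zafiropulo. On communicating finite-state machines. *Journal of the ACM* 30(2), 1983.
5. P. Chambart and Ph. Schnoebelen. Mixing lossy and perfect FIFO channels. *CONCUR*, 2008.
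6. L. Clemente, F. Herbreteau and G. Sutre. Decidable topologies for communicating automata with FIFO and bag channels. *CONCUR*, 2014.
7. P. Cousot and R. Cousot. Systematic design of program analysis frameworks. *POPL*, 1979.
8. J. Esparza, P. Ganty and R. Majumdar. Parameterized verification of asynchronous shared-memory systems. *CAV*, 2013.
9. A. Fekete, N. Lynch, Y. Mansour and J. Spinelli. The impossibility of implementing reliable communication in the face of crashes. *Journal of the ACM* 40(5), 1993.
10. F. C. Hennie. One-tape, off-line Turing machine computations. *Information and Control* 8(6), 1965.
11. M. Jayaram and G. Varghese. The fault span of crash failures. *Journal of the ACM* 47(2), 2000.
12. S. La Torre, P. Madhusudan and G. Parlato. Context-bounded analysis of concurrent queue systems. *TACAS*, 2008.
13. Ph. Schnoebelen. Verifying lossy channel systems has nonprimitive recursive complexity. *Information Processing Letters* 83(5), 2002.

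## A Proofs

### Proof of Theorem 1

We use the standard simulation of a Turing machine by rewriting with one-sided context. View a machine started on a blank tape as a cellular automaton with alphabet $\Gamma$, blank $\Box$, local rule $g:\Gamma^3\to\Gamma$, and a set of halting letters. Let $c_0$ be the initial head cell with a blank on each side. Let $c_{t+1}$ be the successor of $c_t$, extended by one cell on each side.

Let $B$ consist of $\Gamma\cup\{\vdash,\dashv\}$ and all pairs $[a,b]$ of these letters. Define $f:B^2\to B^+$ by $f(a,b)=[a,b]$ when neither argument is a pair, and, for $a,b,c\in\Gamma$, by
$$
\begin{aligned}
f([a,b],[b,c])&=g(a,b,c),\\
f([\vdash,b],[b,c])&={\vdash}\;g(\Box,\Box,b)\;g(\Box,b,c),\\
f([a,b],[b,\dashv])&=g(a,b,\Box)\;g(b,\Box,\Box)\;{\dashv}.
\end{aligned}
$$
The remaining values are arbitrary. Put
$$\Phi(a_0\cdots a_k)=f(a_0,a_1)\cdots f(a_{k-1},a_k),\qquad z_j=\Phi^j({\vdash}c_0{\dashv}).$$
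Then $z_{2t}={\vdash}c_t{\dashv}$, and the words $z_{2t+1}$ consist of pairs. So the machine halts if and only if some $z_j$ contains a halting letter.

Choose a box $m$ on a simple FIFO cycle. The other boxes of the cycle forward packets without keeping state, and all remaining channels are unused. The state of $m$ is a letter of $B\cup\{\#\}$, initially $\#$. It behaves as follows.

- It may spontaneously write $\#z_0\#$ without changing state.
- On consuming a halting letter, it aborts.
- On consuming any other letter $b$ in state $a$, it moves to state $b$. It writes $f(a,b)$ if neither letter is $\#$, and writes $\#$ otherwise.

After a single spontaneous step and without reverts, all the words $z_j$ pass around the cycle until a halting letter is met. Hence the network is unsafe if the machine halts.

Conversely, we show by induction on time that every $\#$-free factor of the output of $m$ is a factor of some $z_j$. Such a factor lies either in a spontaneously written $z_0$, or in the output $f(a_0,a_1)\cdots f(a_{k-1},a_k)$ of successive consuming steps. A revert makes the next consuming step write $\#$. So in the second case $a_0\cdots a_k$ is a $\#$-free factor of the input of $m$, and hence of its earlier output. By induction it is a factor of some $z_j$, and its image is a factor of $z_{j+1}$. Thus $m$ aborts only if the machine halts. ∎

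### Proof of Lemma 1

For weak $e$, put $L(e)=S_\infty(e)^*$. For FIFO $e$, let $L(e)$ consist of the prefixes of words written on $e$ by roots of scenarios over $S_\infty$. By Def. 2, the $L$-admissible runs are exactly these roots. Each scenario is finite, so it is over some $S_i$. It follows that $\mathcal T^\sharp(L)=L$, and therefore $\mu\subseteq L$.

For the other inclusion, suppose that $S_i(e)^*\subseteq\mu(e)$ for all weak $e$. This holds for $i=0$. Induction from the leaves shows that every run in a scenario over $S_i$ is $\mu$-admissible, so its outputs lie in $\mu$. In particular, the supposition holds for $i+1$. Hence $L\subseteq\mu$. ∎

### Proof of Proposition 1

Fix a supply $S$ and a box $m$, and form the tree of FIFO paths ending at $m$. At each node store a state of the corresponding box. At each node other than the root also store a *buffer*. This is a suffix of the word that a single transition writes on the channel to the parent. The whole state takes $O(\pi\log n)$ bits.

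A node whose buffer is empty, or the root, may take a transition that

- is spontaneous,
- consumes a packet of $S(e)$ from a weak channel $e$, or
- consumes from a FIFO channel the first packet in the buffer of the corresponding child.

Its output towards the parent becomes its new buffer.

Every execution of this finite system gives a scenario over $S$. Conversely, the root of any scenario over $S$ can be executed. Whenever a node needs a packet from an empty buffer, recursively advance that child along its own run until the buffer is nonempty. The prefix condition in Def. 2 guarantees that this succeeds.

Whether a root can abort, or write a given packet, is therefore a reachability question in a graph with $n^{O(\pi)}$ vertices. It can be answered in nondeterministic space $O(\pi\log n)$. With Lemma 1, this proves item 3.

The sequence $S_i$ stabilizes within $|E|\cdot|P|$ rounds, each of which asks at most $|E|\cdot|P|$ such questions. This gives the time bound and, by Savitch's theorem, item 2. Finally, for a FIFO egress channel $e$ of $m$, take $S=S_\infty$ and label the root's transitions by their output on $e$. The prefixes of path labels from the initial vertex form $\mu(e)$. ∎

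### Proof of Lemma 2

We assume throughout that no box aborts prematurely, since otherwise there is nothing to prove. Every box in a scenario at a box of $U$ belongs to $U$.

*Playing a scenario.* Let $\tau$ be a scenario at $m\in U$ with root $\rho$. The procedure $\mathrm{Prepare}(\tau)$ treats the FIFO ingress channels of $m$ one after another. For a channel $e$ with sender $m'$ it does the following.

1. Call $\mathrm{Prepare}(\tau_e)$.
2. Let $m$ consume packets from $e$ until $e$ is empty.
3. Revert $m'$ and let it execute $\rho_e$.

The procedure $\mathrm{Play}(\tau)$ calls $\mathrm{Prepare}(\tau)$, reverts $m$, and lets $m$ execute $\rho$.

Suppose for now that packets on weak channels are available when required. We prove the following by induction on $\tau$. $\mathrm{Prepare}(\tau)$ can be carried out, it moves only boxes with a FIFO path to $m$, and afterwards each FIFO ingress channel $e$ of $m$ begins with $\mathit{in}_e(\rho)$.

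After step 1, the FIFO ingress channels of $m'$ begin with the inputs of $\rho_e$. Step 2 is possible because $m$ is non-blocking. It terminates because $m\ne m'$, so $m$ does not write on $e$. It may change the state of $m$ and append packets to other channels, but appending does not alter a prefix. Step 3 is therefore possible. It leaves exactly $\mathit{out}_e(\rho_e)$ on $e$, and this word begins with $\mathit{in}_e(\rho)$.

It remains to check that this prefix survives the treatment of a later channel $e'$. In steps 1 and 3 for $e'$, only boxes with a FIFO path to the sender of $e'$ move. The box $m$ is not among them, because there is no FIFO cycle. In step 2 for $e'$, the box $m$ consumes only from $e'$. So nothing is removed from $e$. This completes the induction, and shows that $\mathrm{Play}(\tau)$ can be carried out.

*Weak channels.* For a weak channel $e$, let $d_e(\tau)$ be the concatenation of the words consumed from $e$ by the runs of $\tau$, in the order in which $\mathrm{Play}(\tau)$ executes them.

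> $(*)$ If each weak channel $e$ contains a word $d_e(\tau)\,v_e$ as a subword, then $\mathrm{Play}(\tau)$ can be carried out so that afterwards $e$ contains $v_e\,\mathit{out}_e(\rho)$ as a subword.

To see this, reserve occurrences that spell $d_e(\tau)v_e$, and let each consumption from $e$ take the first remaining reserved occurrence. On a lossy channel this also discards the packets ahead of it. These include neither a later reserved occurrence nor a newly written packet. Step 2 never consumes from a weak channel. This proves $(*)$.

*Part (a).* By Lemma 1 it suffices to prove the claim for words over $S_i$, by induction on $i$. For $i=0$ the words are empty.

Given words $w_e$ over $S_{i+1}$, list all their letters as $(e_1,p_1),\dots,(e_k,p_k)$, respecting the order within each word. For each $j$ choose a scenario $\tau_j$ over $S_i$ whose root $\rho_j$ writes $p_j$ on $e_j$. These scenarios consume only from channels with sender in $U$. By the induction hypothesis, we can reach a configuration in which each weak channel $e$ contains
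$$d_e(\tau_1)\cdots d_e(\tau_k).$$
Now play $\tau_1,\dots,\tau_k$ in turn. By $(*)$, after $j$ of them the channel $e$ contains
$$d_e(\tau_{j+1})\cdots d_e(\tau_k)\;\mathit{out}_e(\rho_1)\cdots\mathit{out}_e(\rho_j).$$
For $j=k$ this word contains $w_e$.

*Part (b).* By Lemma 1, $\rho$ is the root of a scenario $\tau$ over $S_\infty$. Use part (a) to provide the words $d_e(\tau)$, and then play $\tau$. ∎

### Proof of Theorem 4

The construction composes crossing sequences [10] along the tree of FIFO paths.

A *control* is a machine state together with a position of the input head. A *visit* to a tape segment records the side and control with which the head enters, and the side and control with which it leaves. A sequence of visits is *$\ell$-valid* if the machine can perform them one after another on a segment of $\ell$ initially blank cells, whose content is retained between visits. Prefixes of valid sequences are valid.

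The packets are the visits and a mark $\mathsf{start}$. Weak channels are unused.

Let $m$ have FIFO ingress channels $e_1,\dots,e_d$ with senders $m_1,\dots,m_d$. Then $\pi_m=1+\sum_i\pi_{m_i}$. The box $m$ represents a segment of $k\pi_m$ cells. The segment consists of $k$ cells stored in the state of $m$, followed by parts of lengths $k\pi_{m_1},\dots,k\pi_{m_d}$.

From its initial state, $m$ consumes $\mathsf{start}$ from $e_1,\dots,e_d$ in this order, and writes $\mathsf{start}$ on all its FIFO egress channels. It then repeats the following.

1. It guesses an entry side and a control.
2. It follows the head through its segment. On its own $k$ cells it simulates the machine by spontaneous steps. When the head enters part $i$, it consumes from $e_i$ a visit with the matching entry, and continues from the exit of that visit.
3. When the head leaves the whole segment, it writes the completed visit on all its FIFO egress channels.

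Any other consumption, including that of a second $\mathsf{start}$ from the same channel, makes $m$ die.

Choose a box $r$ with $\pi_r=\pi(A)$. It aborts if the first visit of an epoch enters on the left with the initial control and leaves on the left with an accepting one. The network has size polynomial in $|A|$, $|x|$ and $2^k$, and can be built within that time.

We claim that whatever $m$ writes in one epoch is either empty, or $\mathsf{start}$ followed by a $k\pi_m$-valid sequence. The proof is by induction along the FIFO channels. Before it dies, $m$ consumes from $e_i$ a contiguous word that begins with $\mathsf{start}$ and contains no other $\mathsf{start}$. This is a prefix of the output of one epoch of $m_i$, so its visits are $k\pi_{m_i}$-valid. Inserting their computations into the simulation by $m$ proves the claim. Thus an abort yields an accepting computation on $k\pi(A)$ cells.

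Conversely, take such a computation and divide its tape recursively as above. Each FIFO path ending at $r$ receives a segment. The visits to that segment determine a local run of the first box of the path. These runs form a scenario over the empty supply whose root aborts. By Lemma 1 and Thm. 3, the network is unsafe. ∎

### Proof of Theorem 6

In this proof a *component* is a strongly connected component of $A$. We use the following consequences of Def. 3.

- $D$ and $K$ are unions of components.
- Boxes outside $D$ revert, and so do boxes outside $W$.
- A FIFO channel into $W$ is kept, and its sender is in $W$.
- A discarded channel into $K$ joins different components, and its sender is outside $D$.

**From $(A,r)$ to the core.** Given a network $N$ on $(A,r)$, compute automata for the languages $\mu(e)$ by Prop. 1. These languages are prefix-closed, so we may take all automaton states to be accepting.

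Define a network $N^c$ on the core. Each box of $K$ keeps its transitions, and its reverts become ordinary spontaneous transitions. For each discarded ingress channel $e$, it also stores a state of the automaton for $\mu(e)$, which is never reset. A transition that consumed $p$ from $e$ becomes spontaneous and advances that automaton on $p$. Output on discarded channels is omitted. For fixed $A$, this takes polynomial time.

By Thm. 2, every run of $N$ projects to a run of $N^c$. So $N^c$ is unsafe if $N$ is.

Conversely, take an aborting run of $N^c$. List the components as $C_1,\dots,C_t$ in topological order. Channels between components point forward. We may therefore reorder the run so that the steps of each $C_i\subseteq K$ form a consecutive segment $R_i$, with every step consuming the same packet occurrence as before.

For a channel $e$ that enters $C_i$ from an earlier component, let $w_e$ be the word that $R_i$ consumes from it. If $e$ is discarded, this means the word given to its automaton, so that $w_e\in\mu(e)$.

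We build a run of $N$ by treating the components $C_i\subseteq K$ in order, each in three phases. No box of a later component moves during these phases. If $r$ aborts early, we are done.

*Load.* The set $U=(C_1\cup\dots\cup C_{i-1})\setminus D$ satisfies the hypothesis of Lemma 2. It contains the senders of all discarded channels into $C_i$. By part (b), we make $w_e$ a factor of the content of each such FIFO channel. By part (a), we make $w_e$ a subword of the content of each such weak channel. These words stay in place, because no box of $C_i$ moves.

*Align.* Every FIFO channel $e$ from an earlier component into $C_i$ now contains a designated occurrence of $w_e$ as a factor. For a discarded channel, it was just loaded. For a kept channel, it is the beginning of what the sender wrote in its own Execute phase.

Take the boxes of $C_i\setminus W$ in an order compatible with the FIFO channels. Each of them consumes everything ahead of the designated occurrences on its ingress channels, empties its FIFO ingress channels from inside $C_i$, and reverts.

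Boxes of $W$ need no alignment. A box of $W$ never moves before its own Execute phase, and FIFO channels into $W$ come from $W$. So such a channel is still empty if it lies inside $C_i$, and begins with its designated occurrence if it comes from an earlier component.

*Execute.* All boxes of $C_i$ are now in their initial states. The FIFO channels inside $C_i$ are empty, and those entering $C_i$ begin with $w_e$. The weak channels entering $C_i$ contain the packets that $R_i$ needs, in the right order if they are lossy. Additional packets on a weak channel disable nothing. Hence the boxes can execute $R_i$.

In the last Execute phase $r$ aborts, so $N$ is unsafe.

**From the core to $(A,r)$.** Let $N$ be a network on the core. We construct a network $N'$ on $(A,r)$. Boxes outside $K$ drop everything, and discarded channels are unused. For the rest of the proof, "channel" means a kept channel.

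The *initiators* are the persistent boxes and the boxes of $W\setminus D$. Every other box $m\in K$ is given one ingress channel as its *parent channel*. Using shortest paths, we choose these so that following parent channels backwards from $m$ leads

- within $D$ to a persistent box, if $m\in D$;
- within the component of $m$ to a box of $W$, if $m\notin D$.

The packets of $N$ are called *data*. We add marks $\mathsf{start}$, $\mathsf{bad}$ and $\mathsf{end}$, and *facts* $\mathsf{stopped}(m)$ and $\mathsf{done}(m)$ for $m\in K$. A box $m\in K$ behaves as follows.

1. It has a new initial state, which it can re-enter only by reverting. From there an initiator may be *activated* spontaneously. Any other box is activated by consuming $\mathsf{start}$ from its parent channel. Activation writes $\mathsf{start}$ on all egress channels. Every other consumption in the initial state writes $\mathsf{bad}$ on all egress channels, and the box dies.
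2. In an epoch that begins with activation, the first packet consumed from each FIFO channel must be $\mathsf{start}$, and no later one may be $\mathsf{start}$ or $\mathsf{bad}$. Otherwise the box dies. Once active, it ignores marks on weak channels.
3. After activation it simulates its box from $N$. For $r$, the simulated error is only recorded. At any time it may *stop*. It then issues $\mathsf{stopped}(m)$, takes no more simulation steps, and drops all further data.
4. An active box, whether stopped or not, remembers the facts that it has issued or received. It writes each new one on all egress channels.
5. A stopped box may become *done* once it knows $\mathsf{stopped}(m')$ for all $m'$ in its component and has consumed $\mathsf{end}$ from every FIFO ingress channel. It then writes $\mathsf{end}$ on its FIFO egress channels and issues $\mathsf{done}(m)$. It continues to forward facts.
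6. The monitor may abort once it has recorded the simulated error and knows $\mathsf{done}(p)$ for every persistent box $p$.

For fixed $A$, the construction takes polynomial time.

Suppose that $N$ is unsafe. Without any revert, activate all boxes along the parent channels, consume the remaining start marks, and simulate an aborting run. Then stop all boxes and deliver all facts. The FIFO channels form an acyclic graph, so the boxes can become done in topological order. After the new facts are delivered, $r$ aborts.

Conversely, fix an aborting run of $N'$. We establish three claims about it.

*Claim 1. Every box of $D$ is activated at most once.*

A persistent box leaves its initial state at most once. At any time, a box that is not an initiator has been activated at most as often as the sender of its parent channel. The claim follows along the parent channels.

*Claim 2. The first epoch of every box of $W$ is active, and the box becomes done in it.*

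For a persistent box $p$, this holds because $r$ knows $\mathsf{done}(p)$, which only $p$ can issue. Suppose that it holds for $m'$, and let $e$ be a FIFO channel from $m$ to $m'$. In its first epoch, $m'$ consumes $e$ from the very beginning. It sees $\mathsf{start}$ and later $\mathsf{end}$, with no $\mathsf{start}$ or $\mathsf{bad}$ between them. Every epoch of $m$ begins by writing one of these last two marks on $e$. So both the $\mathsf{start}$ and the $\mathsf{end}$ were written in the first epoch of $m$. The claim follows by induction on the length of a FIFO path to a persistent box.

*Claim 3. For each component $C\subseteq K\setminus D$, there is a time by which every box of $C$ has been activated exactly once and has stopped.*

The set $C\cap W$ is nonempty. Take the first time at which one of its boxes becomes done, which exists by Claim 2. By the same claim, no box of $C\cap W$ has begun a second epoch by then. These boxes are the initiators of $C$. The counting argument of Claim 1 thus shows that every box of $C$ has been activated at most once. The box that becomes done knows $\mathsf{stopped}(m)$ for all $m\in C$, so all of them have been activated and have stopped.

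Call a step *genuine* if it simulates a transition of $N$ and lies in the first active epoch of its box. Every data packet consumed by a genuine step was written by a genuine step. We check this for the three kinds of kept channel in Def. 3.

1. If the sender is in $D$, it has only one active epoch, by Claim 1.
2. If the channel is FIFO and enters $W$, then by Claim 2 the receiver's genuine steps lie in its first epoch. They consume only from the first epoch of the sender.
3. If the channel lies inside a component of $K\setminus D$, then by Claim 3 the receiver stops before the sender is activated for a second time.

On a FIFO channel, rule 2 further ensures that the data consumed by genuine steps form a prefix of the data written in one active epoch of the sender. By the above, this is its first active epoch. On a weak channel, genuine steps consume distinct occurrences that were written earlier, and they do so in order if the channel is lossy.

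The genuine steps therefore form a run of $N$. Since $r\in D$ has only one active epoch, its simulated error is reached in this run. So $N$ is unsafe. ∎

### Proof of Theorem 7

By Thm. 1 we may assume that $A$ is acyclic. It suffices to examine each rooted topology $(A_r,r)$. If it has no persistent box, safety on it is decidable by Thm. 5. Otherwise Thm. 6 lets us pass to its core.

*A core has decidable safety exactly when each of its boxes has at most one egress channel.*

In that case the core is a tree directed towards $r$. A scenario at $r$ then contains each box once, and its local runs can be executed from the leaves to the root. By Lemma 1, Thm. 2 and Prop. 1, the analysis decides safety.

Otherwise some box $s$ has two egress channels. Both lead to $r$, so there are two internally disjoint paths from $s$ to some box $t$. We use the classical encoding of an instance $(u_i,v_i)_i$ of Post's correspondence problem. The box $s$ guesses a nonempty sequence of indices. It writes the words $u_i$ on one path and the words $v_i$ on the other, and closes both streams with an end marker. Intermediate boxes forward packets. The box $t$ compares the streams letter by letter, and dies on any unexpected packet. If the streams agree, it raises an alarm, which is forwarded to $r$ and makes $r$ abort. No box of the core reverts, so the network is unsafe exactly when the instance has a solution.

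*Some core has a box with two egress channels exactly when the path condition fails.*

Suppose that two distinct paths from $s$ to $r$ each visit a persistent box. In $A_r$, every channel before such a visit enters $W$, and every channel after it has its sender in $D$. Both paths therefore lie in the core. The box at which they first diverge has two kept egress channels.

Conversely, let $s$ have two kept egress channels in the core of some $(A_r,r)$. If $s\in D$, extend both channels to paths ending at $r$, and prepend a path from a persistent box to $s$. If $s\notin D$, both channels enter $W$, because $A$ is acyclic. Extend each of them to a persistent box and then to $r$. In either case we obtain two distinct paths with the same endpoints, each of which visits a persistent box. ∎
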